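\documentclass[11pt,journal,draftcls,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}
\usepackage{enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Code}{\mathcal{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}{\mathbf{a}}
\newcommand{\bv}{\mathbf{b}}
\newcommand{\cv}{\mathbf{c}}
\newcommand{\Hm}{\mathbf{H}}

\begin{document}

\title{Private Retrieval of Arbitrary Boolean Functions:\\ The Two-Server Capacity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user who delegates a computation may wish to hide the algorithm itself. In the private function retrieval (PFR) problem studied here, $N$ non-colluding servers store the same $K$ independent, uniformly random binary files. The user wants the value of a function $f:\{0,1\}^K\to\{0,1\}$ at every bit position, and no single server may learn anything about $f$. For $N=2$ and linear $f$, the capacity is known to be $\frac12(1-2^{-K})^{-1}$, the same as for privately retrieving one file. We prove that, for $N=2$ and every $K$, the capacity is unchanged when $f$ ranges over all $2^{2^K}$ Boolean functions. Here capacity refers to long files and vanishing error probability. In our scheme both servers add the same data-dependent dither, which places the answers to all possible queries in one small nonlinear code. For $K\ge2$, no scheme that combines function values and decodes linearly over $GF(2)$ reaches this rate. If the user already holds the output of another secret function, which may be any function with exactly $S<2^K$ values, we show that the two-server capacity is $\frac12(1-S2^{-K})^{-1}$. For $N\ge3$ we give an achievable rate, and the capacity remains open.
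\end{abstract}

\begin{IEEEkeywords}
Private function retrieval, private nonlinear computation, algorithm privacy, nonlinear codes.
\end{IEEEkeywords}

\section{Introduction}
\label{sec:introduction}

When a computation is handed to remote servers, the request can be more sensitive than the data. A diagnostic rule or a search predicate says a great deal about its owner, even if it is run on a public database. Mirmohseni and Maddah-Ali~\cite{MM} proposed the private function retrieval (PFR) problem to measure the communication cost of such \emph{algorithm privacy}. Sun and Jafar~\cite{SJPC} introduced the same problem independently under the name of private computation.

The benchmark for PFR is private information retrieval (PIR)~\cite{Chor}, in which the user only hides which of $K$ files it wants. With $N$ servers, the PIR capacity is $(1-\frac1N)(1-N^{-K})^{-1}$~\cite{SJPIR}. Hiding a \emph{linear} function costs no more. This was proved in~\cite{MM} for two servers and binary coefficients, and in~\cite{SJPC} in general. Both proofs depend on the candidate functions spanning a space of dimension only $K$. Most algorithms are not linear, however, and the Boolean functions of $K$ bits span a space of dimension $2^K$. It is natural to expect that hiding an arbitrary algorithm is more expensive than hiding an index. We show that, for two servers and binary files, it is not.

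Our model is that of~\cite{MM} with a larger class of requests. Each server stores $K$ independent uniform files of $L$ bits. The user picks a Boolean function $f$ of $K$ bits and wants the $L$ values obtained by applying $f$ to the files position by position. Equivalently, the database has $L$ records of $K$ bits, and the user wants to know which records satisfy a secret predicate. The cost is the number of downloaded bits.

Nonlinear requests have been studied in several works. The rate $1-\frac1N$ is achievable for arbitrary functions~\cite{SJPC,Karpuk}. It is optimal as $K\to\infty$, and the capacity for finite $K$ was left as a question in~\cite{SJPC}. Chen, Wang and Jafar~\cite{CWJsearch} proved a converse for arbitrarily dependent candidates and found the asymptotic capacity of private search. Polynomial requests to coded servers were treated in~\cite{Karpuk,RK,OLRKcoded}, and monomials over large fields in~\cite{YLR}. The closest work on nonlinear requests is by Obead, Lin, Rosnes and Kliewer~\cite{OLRK}. They reached the PIR capacity when the candidates are the $K$ files and \emph{one} further function. With more functions their rate falls below the converse, and they asked for a scheme that meets it. To our knowledge, their case and the case of two candidates~\cite{SJPC} are the only general nonlinear cases for which the exact capacity was known with $N$, $K$ and the field fixed.

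We answer these questions for two servers and binary files. For every $K$, and every class of Boolean functions that includes the files themselves, the capacity is $\frac12(1-2^{-K})^{-1}$. The capacity theorem of~\cite{MM} thus extends from $2^K-1$ linear functions to all $2^{2^K}$ functions. For the class of all functions, the best rate of a scheme that is linear over $GF(2)$ is $\frac12(1-2^{-(2^K-1)})^{-1}$, so such schemes fall short whenever $K\ge2$. We also find the two-server capacity when the user has private side information in the form of another arbitrary function. For $N\ge3$ we obtain an achievable rate, but not the capacity.

The queries we use are the classical ones of~\cite{Chor}: one server receives a random truth table $h$, and the other receives $h\oplus f$. What is new is the answer. Before replying, both servers add the same dither vector, computed from the database alone. The dither cancels at the user. It is chosen so that, \emph{for every $h$ at once}, the dithered vector lies in a fixed code with about $2^{(1-2^{-K})L}$ words. Such a code is a relative of the Kakeya-type sets of~\cite{ABS,KLSS}. We prove that the dither exists using the pairwise independence of random subset sums, a standard tool that appears, for example, in~\cite{IN}. The extensions also use random binning~\cite{SW} and the usual grouping of $N-1$ layers~\cite{Shah}. The converse argument is the known one of~\cite{SJPIR,CWJsearch}.

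Section~\ref{sec:problem} describes the model, and Section~\ref{sec:main} states the results. The schemes are given in Sections~\ref{sec:two} and~\ref{sec:general}, and the converse proofs in Section~\ref{sec:converse}.

\section{Problem Setting}
\label{sec:problem}

We write $[m]=\{1,\dots,m\}$ and use $\oplus$ for addition modulo $2$. Entropies are in bits.

There are $N\ge2$ non-colluding servers, and each stores the files $W_1,\dots,W_K$. Each file has $L$ bits, and all $KL$ bits are independent and uniform. The $t$-th \emph{layer} is
\[
\W[t]=(W_1[t],\dots,W_K[t])\in\X=\{0,1\}^K,
\]
and $\W$ denotes the whole database. A segment over $GF(2^F)$ in~\cite{MM} corresponds to $F$ of our layers. For any function $\phi$ on $\X$, let
\[
\phi(\W)=\big(\phi(\W[1]),\dots,\phi(\W[L])\big).
\]

Let $\B_K$ be the set of all functions from $\X$ to $\{0,1\}$, and let $\F\subseteq\B_K$ be a publicly known class. The user chooses $f\in\F$ and wants $f(\W)$. The \emph{coordinate functions} $x\mapsto x_k$, $k\in[K]$, request the files themselves. PIR is the case in which $\F$ consists of these $K$ functions.

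The user has a private random variable $U$, which takes finitely many values and is independent of $\W$. The query $Q_f^{(n)}$ to server $n$ is a function of $f$ and $U$. The server returns an answer $A_f^{(n)}$, which is a function of its query and of $\W$. For each query, the possible answers form a prefix-free set of binary strings. Privacy requires
\begin{equation}\label{eq:privacy}
(Q_f^{(n)},A_f^{(n)},\W)\sim(Q_{f'}^{(n)},A_{f'}^{(n)},\W)
\qquad\text{for all } f,f'\in\F,\ n\in[N],
\end{equation}
where $\sim$ means equality in distribution. From $f$, $U$ and the answers, the user forms an estimate $\hat Y_f$. The download cost and the error probability are
\[
D=\max_{f\in\F}\sum_{n=1}^N\E\,|A_f^{(n)}|,
\qquad
P_e=\max_{f\in\F}\Pr\big(\hat Y_f\ne f(\W)\big).
\]

\begin{definition}
A rate $R$ is achievable if some sequence of schemes has $L\to\infty$, $P_e\to0$ and $\liminf L/D\ge R$. The capacity $C$ is the supremum of the achievable rates.
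\end{definition}

This is the normalization of~\cite{MM,SJPC}. The rate used in~\cite{CWJsearch,OLRK} is ours multiplied by the smallest entropy of a candidate function. Our capacity-achieving schemes have answers of fixed length, so allowing variable length only strengthens the converses.

We also consider one extension and one restriction of the model.

\begin{definition}\label{def:side}
Let $1\le S<2^K$. In PFR with \emph{$S$-valued private side information}, the user already holds $g(\W)$, where $g$ is an arbitrary function from $\X$ onto $[S]$. The queries and the decoder may depend on $g$ and $g(\W)$. Condition~\eqref{eq:privacy} must hold between any two pairs $(f,g)$ and $(f',g')$, and $D$ and $P_e$ are maximized over all pairs. The case $S=1$ is the basic problem.
\end{definition}

\begin{definition}\label{def:linear}
A scheme for the basic problem is \emph{linear} if the following hold.
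\begin{enumerate}[(i)]
\item Each answer bit has the form $\bigoplus_{t=1}^L\phi_t(\W[t])$ with $\phi_t\in\B_K$. The number of bits, and the functions $\phi_t$ used for each bit, are determined by the query.
\item For each value of $(f,U)$, the estimate is an affine function over $GF(2)$ of the answer bits.
\end{enumerate}
\end{definition}

A linear scheme may evaluate any functions on the layers. Only the way in which the values are combined and decoded is restricted.

\section{Main Results}
\label{sec:main}

Our main theorem gives the two-server capacity for arbitrary Boolean functions.

\begin{theorem}\label{thm:main}
Let $N=2$ and $K\ge1$, and let $\F\subseteq\B_K$ contain the $K$ coordinate functions. Then
\begin{equation}\label{eq:capacity}
C=\frac12\left(1-\frac1{2^K}\right)^{-1}.
\end{equation}
Moreover, for all positive integers $L$ and $r$, there is a two-server scheme for $\F=\B_K$ with $P_e\le3\cdot2^{-r}$, in which each query has $2^K$ bits and each answer has a fixed length of at most
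\begin{equation}\label{eq:length}
(1-2^{-K})L+\sqrt{2^{1-K}(K+r)L}+K+2r+3
\end{equation}
bits.
\end{theorem}

\begin{remark}
The theorem covers the class of all Boolean functions, the polynomials over $GF(2)$ of degree at most $d$ for any $d\ge1$, the monotone functions, and the threshold functions. It also covers the balanced functions. The last case is the approximate private search problem of~\cite{CWJsearch} with two servers, an alphabet of size $2^K$, and search sets of size $2^{K-1}$.
\end{remark}

\begin{remark}
The files need not be much longer than a truth table. Let $0<\epsilon<1$, $r=K$ and $L=2^K\lceil16K/\epsilon^2\rceil$. Then~\eqref{eq:length} is at most $L-(1-\epsilon)2^{-K}L$, and $P_e\le3\cdot2^{-K}$. For comparison, the scheme of~\cite{MM} for linear functions uses $2^{K+1}$ layers.
\end{remark}

The second theorem shows that linear schemes cannot achieve~\eqref{eq:capacity} for the class of all functions.

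\begin{theorem}\label{thm:linear}
For $N=2$ and $\F=\B_K$, the supremum of the rates achievable by linear schemes (Definition~\ref{def:linear}) is
\begin{equation}\label{eq:linear}
C_{\mathrm{lin}}=\frac12\left(1-\frac1{2^{2^K-1}}\right)^{-1}.
\end{equation}
In particular, $C_{\mathrm{lin}}<C$ for every $K\ge2$.
\end{theorem}

\begin{remark}
The rate~\eqref{eq:linear} is what results from treating the $2^K-1$ nonconstant monomials as virtual files and applying~\cite{MM} or~\cite{SJPC}. Its gain over $\frac12$ is doubly exponentially small in $K$, whereas the gain in~\eqref{eq:capacity} is of order $2^{-K}$.
\end{remark}

\begin{remark}
The vectors $h(\W)$, $h\in\B_K$, form a subspace of $GF(2)^L$, typically of dimension $2^K$ when $L$ is large. For most databases, our code contains a translate of this subspace. A set that contains a translate of \emph{every} $d$-dimensional subspace has size at least $2^L(1+2^{-d})^{-L}$~\cite[Theorem~1]{KLSS}. With $d=2^K$, such a set would again give only a doubly exponentially small gain. Our code can be smaller because the subspaces that occur have bases with disjoint supports.
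\end{remark}

The third theorem allows the user to know part of the data already, for example the results of earlier requests.

\begin{theorem}\label{thm:side}
Let $N=2$ and $1\le S<2^K$, and let $\F\subseteq\B_K$ contain the $K$ coordinate functions. With $S$-valued private side information (Definition~\ref{def:side}), the capacity is
\begin{equation}\label{eq:side}
C=\frac12\left(1-\frac S{2^K}\right)^{-1}.
\end{equation}
\end{theorem}

\begin{remark}
For $S=2^j$, the value~\eqref{eq:side} is the two-server capacity of PIR when the user privately holds $j$ of the files~\cite{CWJside}. In Theorem~\ref{thm:side}, both the request and the side information may be nonlinear, and the values of $g$ need not be equally likely.
\end{remark}

The method also applies to any number of servers.

\begin{lemma}\label{lem:general}
For $N\ge2$, $K\ge1$ and $\F=\B_K$, without side information, the rate
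\begin{equation}\label{eq:general}
R=\left(1-\frac1N\right)\left(1-\frac1N\,2^{-(N-1)(K-1)}\right)^{-1}
\end{equation}
is achievable.
\end{lemma}

\begin{remark}
The PIR capacity, which is an upper bound, is obtained from~\eqref{eq:general} by replacing $2^{N-1}$ with $N$. The two agree exactly when $N=2$ or $K=1$. We do not determine the capacity for $N\ge3$ and $K\ge2$. Nor do we claim capacity results for non-binary outputs or non-uniform files.
\end{remark}

\section{Two-Server Scheme (Achievability Proof of Theorem~\ref{thm:main})}
\label{sec:two}

It suffices to treat $\F=\B_K$. Given $K$, $L$ and $r$, set
\begin{equation}\label{eq:parameters}
\mu=2^{-K}L,\qquad
m=\left\lfloor\mu-\sqrt{2\mu(K+r)}\right\rfloor,\qquad
s=m-K-r-2,
\end{equation}
and let $\ell=L-s+r$. Then $\ell$ is at most~\eqref{eq:length}. If $s\le0$, then $\ell\ge L$. In that case we use the queries of Phase~1 below, and server $n$ simply returns $h_n(\W)$. From now on we assume $s\ge1$.

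Let $M=2^s+1$, which is odd. Draw $\cv=(c_1,\dots,c_L)$ uniformly from $\Z_M^L$, independently of $\W$. For now, $\cv$ is sent to both servers along with their queries. We will fix it later. For $\av\in\{0,1\}^L$ and $T\subseteq[L]$, define the signed sum
\begin{equation}\label{eq:sum}
\sigma_T(\av)=\sum_{t\in T}(-1)^{a_t}c_t\ \in\Z_M .
\end{equation}
The code used by the servers is
\begin{equation}\label{eq:code}
\Code=\{\av\in\{0,1\}^L:\sigma_{[L]}(\av)=0\}.
\end{equation}
It depends on $\cv$ only, so the user knows it too.

\textbf{Phase 1 (queries):} The user draws $h$ uniformly from $\B_K$, independently of $(\cv,\W)$. It sends the truth table of $h_1=h$ to server~1, and that of $h_2=h\oplus f$ to server~2.

\textbf{Phase 2 (dither):} Each server sorts the layers by their value, forming the sets
\[
T_x=\{t\in[L]:\W[t]=x\},\qquad x\in\X .
\]
Let $\G$ be the event that $|T_x|\ge m$ for all $x$, and that some $\bv\in\{0,1\}^L$ satisfies
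\begin{equation}\label{eq:dither}
\sigma_{T_x}(\bv)=0\qquad\text{for all }x\in\X .
\end{equation}
On $\G$, the server takes the lexicographically first such $\bv$. Otherwise it takes $\bv=\mathbf0$. Since $\bv$ depends only on $(\cv,\W)$, both servers obtain the same vector without communicating.

\textbf{Phase 3 (answers):} Server $n$ computes
\begin{equation}\label{eq:masked}
\av^{(n)}=\bv\oplus h_n(\W).
\end{equation}
If $\av^{(n)}\in\Code$ and $|\Code|\le2^\ell$, it sends the $\ell$-bit index of $\av^{(n)}$ in the lexicographic order of $\Code$. Otherwise it sends $\ell$ zeros. The user looks up the two codewords and outputs their sum modulo $2$.

Table~\ref{tbl:example} illustrates the idea with toy parameters: $K=2$, $L=9$, $M=3$ and $c_t=1$ for all $t$. Here $\Code$ consists of the $170$ words whose weight is divisible by $3$, so an answer takes $8$ bits rather than $9$. The displayed dither satisfies~\eqref{eq:dither}, and it puts $\bv\oplus h(\W)$ in $\Code$ for all $16$ functions $h$.

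\begin{table}[t]
\renewcommand{\arraystretch}{1.2}
\caption{Retrieving $f(x)=x_1x_2$ with the mask $h(x)=x_1$}
\label{tbl:example}
\centering
\begin{tabular}{|c||ccccccccc|}
\hline
$t$ & 1&2&3&4&5&6&7&8&9\\
\hline\hline
$\W[t]$ & 00&01&11&10&00&11&01&10&11\\
$\bv$ & 0&0&0&0&1&0&1&1&0\\
\hline
$\av^{(1)}=\bv\oplus h_1(\W)$ & 0&0&1&1&1&1&1&0&1\\
$\av^{(2)}=\bv\oplus h_2(\W)$ & 0&0&0&1&1&0&1&0&0\\
\hline
$\av^{(1)}\oplus\av^{(2)}=f(\W)$ & 0&0&1&0&0&1&0&0&1\\
\hline
\end{tabular}
\end{table}

\subsection{Proof of correctness}

Any $\phi\in\B_K$ takes the same value $\phi(x)$ on all layers in $T_x$. Adding $\phi(\W)$ to $\bv$ therefore multiplies $\sigma_{T_x}(\bv)$ by $(-1)^{\phi(x)}$, and a zero sum stays zero. Thus, on $\G$, for every $\phi\in\B_K$ and every $\mathcal{Y}\subseteq\X$, the set $T=\bigcup_{x\in\mathcal{Y}}T_x$ satisfies
\begin{equation}\label{eq:key}
\sigma_T\big(\bv\oplus\phi(\W)\big)=\sum_{x\in\mathcal{Y}}(-1)^{\phi(x)}\sigma_{T_x}(\bv)=0 .
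\end{equation}
Taking $\mathcal{Y}=\X$ shows that $\av^{(1)},\av^{(2)}\in\Code$ on $\G$.

Each $T_x$ has about $\mu$ free signs, and its equation in~\eqref{eq:dither} uses up about $s$ of them. The next lemma makes this precise.

\begin{lemma}\label{lem:dither}
With the parameters~\eqref{eq:parameters} and $s\ge1$, we have $\Pr(\G)\ge1-2\cdot2^{-r}$.
\end{lemma}

\begin{IEEEproof}
Each $|T_x|$ is binomial with mean $\mu$. By the Chernoff bound, $\Pr(|T_x|\le\mu-\Delta)\le e^{-\Delta^2/(2\mu)}$ for $0<\Delta<\mu$. Take $\Delta=\sqrt{2\mu(K+r)}$, which is less than $\mu$ because $m\ge1$. The probability that some $T_x$ has fewer than $m$ elements is then at most $2^Ke^{-(K+r)}\le2^{-r}$.

Now fix a database with $|T_x|\ge m$ for all $x$. The vector $\cv$ is still uniform. Fix $x$ and an element $t_0\in T_x$. Consider the $2^{|T_x|-1}$ patterns $\mathbf u\in\{0,1\}^{T_x}$ with $u_{t_0}=0$, and let $Z$ be the number of them with $\sigma_{T_x}(\mathbf u)=0$.

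Two distinct patterns $\mathbf u,\mathbf u'$ agree at $t_0$ and differ at some $t_1\in T_x$. Given the other entries of $\cv$, the pair $(\sigma_{T_x}(\mathbf u),\sigma_{T_x}(\mathbf u'))$ is an affine function of $(c_{t_0},c_{t_1})$ with matrix
\[
\begin{bmatrix}1&(-1)^{u_{t_1}}\\ 1&-(-1)^{u_{t_1}}\end{bmatrix}.
\]
The determinant is $\pm2$, which is invertible in $\Z_M$ since $M$ is odd. So the pair is uniform on $\Z_M^2$. Hence $Z$ is a sum of pairwise independent indicators, each with mean $1/M$, and $\mathrm{Var}(Z)\le\E Z$. Chebyshev's inequality and $M\le2^{s+1}$ give
\[
\Pr(Z=0)\le\frac1{\E Z}=\frac M{2^{|T_x|-1}}\le2^{s+2-m}=2^{-K-r}.
\]
By a union bound, all $2^K$ sets $T_x$ have a solution except with probability at most $2^{-r}$. The sets are disjoint, so their solutions combine into one vector $\bv$ satisfying~\eqref{eq:dither}.
\end{IEEEproof}

It remains to bound the size of the code. For each fixed $\av$, the sum $\sigma_{[L]}(\av)$ is uniform on $\Z_M$. So $\E|\Code|=2^L/M\le2^{L-s}$, and Markov's inequality gives
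\[
\Pr\big(|\Code|>2^\ell\big)\le2^{L-s-\ell}=2^{-r}.
\]
If $\G$ occurs and $|\Code|\le2^\ell$, the user recovers both vectors~\eqref{eq:masked} and outputs
\begin{equation}\label{eq:decode}
\av^{(1)}\oplus\av^{(2)}=h(\W)\oplus(h\oplus f)(\W)=f(\W).
\end{equation}
The excluded event has probability at most $3\cdot2^{-r}$. It depends on $(\cv,\W)$ only, and not on $f$ or $h$. By averaging, there is one value of $\cv$ for which its probability over $\W$ is at most $3\cdot2^{-r}$. We make this value a public constant of the scheme. Each query is then just a truth table of $2^K$ bits, which gives the finite-length statement of Theorem~\ref{thm:main}.

Finally, let $r=\lceil\log_2L\rceil$ and $L\to\infty$ with $K$ fixed. Then $P_e\to0$ and $D\le2(1-2^{-K})L+o(L)$, so the rate~\eqref{eq:capacity} is achievable.

\begin{remark}
With answers of variable length, the same rate is achievable with zero error. A server first sends a flag bit. It then sends the index of $\av^{(n)}$ if Phase~3 provides one, and $\av^{(n)}$ itself otherwise. Identity~\eqref{eq:decode} holds for every database, and the expected length of an answer is at most $\ell+1+3\cdot2^{-r}L$.
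\end{remark}

\subsection{Proof of privacy}

For every $f$, each of $h$ and $h\oplus f$ is uniform on $\B_K$ and independent of $(\cv,\W)$. A server's answer is a fixed function of its own truth table, $\cv$ and $\W$. The joint distribution in~\eqref{eq:privacy} therefore does not depend on $f$. This holds exactly, for every $L$, whether $\cv$ is random or fixed.

\section{General Scheme (Achievability Proof of Theorem~\ref{thm:side} and Proof of Lemma~\ref{lem:general})}
\label{sec:general}

So far we have used~\eqref{eq:key} only with $\mathcal{Y}=\X$. A user who knows $g(\W)$ can apply it to each level set of $g$, and so obtains $S$ equations instead of one. Random binning lets the user exploit these equations without telling the servers what $g$ is.

\begin{lemma}\label{lem:binning}
Let $s\ge1$, the uniform vector $\cv$, the event $\G$ and the dither $\bv$ be as in Section~\ref{sec:two}. Let $g$ map $\X$ onto $[S]$, let $\phi\in\B_K$, and put $\av=\bv\oplus\phi(\W)$. Let $\Hm$ be a uniform $(L-Ss+r)\times L$ matrix over $GF(2)$, independent of $(\cv,\W)$. There is an estimate $\hat\av$, computed from $\cv$, $\Hm$, $g(\W)$ and $\Hm\av$, such that
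\[
\Pr(\G\text{ occurs and }\hat\av\ne\av)\le2^{-r}.
\]
\end{lemma}

\begin{IEEEproof}
The number of rows is positive because $Ss\le2^K\mu=L$. From $g(\W)$ the decoder obtains the sets $I_z=\{t:g(\W[t])=z\}$, $z\in[S]$. It forms the list
\[
\mathcal{L}=\{\av'\in\{0,1\}^L:\sigma_{I_z}(\av')=0\text{ for all }z\in[S]\}
\]
and outputs the first $\av'\in\mathcal{L}$ with $\Hm\av'=\Hm\av$, or $\mathbf0$ if there is none. Each $I_z$ is a union of sets $T_x$, so $\av\in\mathcal{L}$ on $\G$ by~\eqref{eq:key}. An error on $\G$ therefore requires a \emph{collision}, that is, some $\av'\in\mathcal{L}\setminus\{\av\}$ with $\Hm\av'=\Hm\av$.

On $\G$, every $T_x$ is nonempty. Fix any database with this property, without conditioning on $\cv$. Since $g$ is onto, the $S$ disjoint sets $I_z$ are all nonempty. For each fixed $\av'$, the sums $\sigma_{I_z}(\av')$ are thus independent and uniform, and
\[
\E\big[\,|\mathcal{L}|\ \big|\ \W\big]=2^LM^{-S}\le2^{L-Ss}.
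\]
Given $(\cv,\W)$, both $\mathcal{L}$ and $\av$ are fixed, and a collision has probability at most $|\mathcal{L}|\,2^{-(L-Ss+r)}$ over $\Hm$. Averaging over $\cv$ bounds this by $2^{-r}$.
\end{IEEEproof}

We describe one scheme for two cases. They differ in the numbers $S_1,\dots,S_N$ that set the lengths of the answers.
\begin{enumerate}[(a)]
\item For Theorem~\ref{thm:side}, $N=2$ and $S_1=S_2=S$.
\item For Lemma~\ref{lem:general}, $S_1=1$ and $S_n=2^{n-2}$ for $2\le n\le N$. These numbers sum to $2^{N-1}$.
\end{enumerate}

\textbf{Step 1:} Let $L=(N-1)L'$ and $K'=(N-1)K$. Split the layers into $L'$ groups of $N-1$, and regard each group $(x^1,\dots,x^{N-1})\in\X^{N-1}$ as one layer of $K'$ bits. This gives a uniform database $\W'$ with $K'$ files of $L'$ bits. Put $r=\lceil\log_2L'\rceil$. Define $s$, a uniform $\cv$, the event $\G$ and the dither $\bv$ for $\W'$ as in Section~\ref{sec:two}, with $(K',L')$ in place of $(K,L)$. Then $s=2^{-K'}L'-o(L')$, and we take $L'$ large enough that $s\ge1$.

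\textbf{Step 2:} The user draws $h$ uniformly from $\B_{K'}$ and sets $h_1=h$ and
\[
h_n(x^1,\dots,x^{N-1})=h(x^1,\dots,x^{N-1})\oplus f(x^{n-1}),\qquad 2\le n\le N .
\]
For each $n$ it also draws a uniform $(L'-S_ns+r)\times L'$ binary matrix $\Hm_n$. All these draws are independent of each other and of $(\cv,\W)$. The query to server $n$ is $(h_n,\cv,\Hm_n)$.

\textbf{Step 3:} Server $n$ computes $\av^{(n)}=\bv\oplus h_n(\W')$ and returns $\Hm_n\av^{(n)}$.

\subsection{Proof of correctness}

For $n\ge2$, the vector $\av^{(1)}\oplus\av^{(n)}$ lists the values of $f$ on the $(n-1)$-th layer of every group. It is therefore enough to recover $\av^{(1)},\dots,\av^{(N)}$. The user does so in this order, applying Lemma~\ref{lem:binning} to $\W'$ with a function $g_n$ that takes exactly $S_n$ values.

In case (a), $\W'=\W$ and $g_1=g_2=g$.

In case (b), a constant $f$ needs no decoding, so suppose that $f$ is not constant. Let $g_1$ and $g_2$ be constant, and for $n\ge3$ let
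\[
g_n(x^1,\dots,x^{N-1})=\big(f(x^1),\dots,f(x^{n-2})\big).
\]
This function takes exactly $2^{n-2}$ values. The user can compute $g_n(\W')$ from $\av^{(1)},\dots,\av^{(n-1)}$.

In either case, imagine that the $n$-th decoder is given the true $g_n(\W')$. Lemma~\ref{lem:binning} applies for each fixed $h$. Together with Lemma~\ref{lem:dither}, it shows that all $N$ decoders are correct except with probability at most $(N+2)2^{-r}$. When they are all correct, induction on $n$ shows that the actual decoders receive the same inputs and are correct too. Hence $P_e\le(N+2)2^{-r}\to0$.

The download is $D=NL'-s\sum_nS_n+Nr$, so
\[
\lim_{L\to\infty}\frac DL=\frac{N-2^{-K'}\sum_nS_n}{N-1}.
\]
In case (a) this equals $2(1-S2^{-K})$, which gives~\eqref{eq:side}. In case (b) it equals $\big(N-2^{-(N-1)(K-1)}\big)/(N-1)$, which gives~\eqref{eq:general}.

\subsection{Proof of privacy}

For every $f$, the function $h_n$ is uniform on $\B_{K'}$ and independent of $(\cv,\Hm_n,\W)$. The size of $\Hm_n$ depends only on public parameters. The function $g$ and the values $g(\W)$ are used only in decoding. So the query to each server is independent of $\W$, and its distribution depends on neither $f$ nor $g$. Since the answer is a function of the query and $\W$, condition~\eqref{eq:privacy} follows.

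\section{Converse Bounds and Linear Schemes}
\label{sec:converse}

The next lemma is the converse of~\cite{SJPIR} and~\cite[Theorem~1]{CWJsearch}, conditioned on the side information. We include its proof to cover our exact model.

\begin{lemma}\label{lem:converse}
Consider a scheme with $N\ge2$ servers and $S$-valued private side information. Let $g$ map $\X$ onto $[S]$, let $f_1,\dots,f_J\in\F$, and let $X$ be uniform on $\X$. Then
\[
D\ge L\sum_{j=1}^JN^{1-j}H\big(f_j(X)\,\big|\,g(X),f_1(X),\dots,f_{j-1}(X)\big)-2(1+P_eL).
\]
\end{lemma}

\begin{IEEEproof}
Keep $g$ fixed. Put $Y_j=f_j(\W)$ and $Z_j=(g(\W),Y_1,\dots,Y_j)$, and define
\[
d_j=\sum_{n=1}^NH\big(A_f^{(n)}\,\big|\,Q_f^{(n)},Z_j\big),\qquad 0\le j\le J .
\]
By~\eqref{eq:privacy}, $d_j$ does not depend on $f$. The answers are prefix-free, so $D\ge d_0$.

Take $f=f_j$, omit the subscript $f$, and write $A=(A^{(1)},\dots,A^{(N)})$. The queries are functions of $(U,Z_0)$, so
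\[
d_{j-1}\ge H(A\,|\,U,Z_{j-1})=I(A;Y_j\,|\,U,Z_{j-1})+H(A\,|\,U,Z_j).
\]
By Fano's inequality and the independence of $U$ and $\W$, the first term is at least $H(Y_j|Z_{j-1})-1-P_eL$.

Given $Z_j$, the pair $(U,Q^{(n)})$ is independent of $\W$, and $A^{(n)}$ is a function of $(Q^{(n)},\W)$. Hence, for each $n$,
\[
H(A\,|\,U,Z_j)\ge H(A^{(n)}\,|\,U,Z_j)=H(A^{(n)}\,|\,Q^{(n)},Z_j).
\]
Averaging over $n$ shows that the second term is at least $d_j/N$. Thus
\[
d_{j-1}\ge H(Y_j|Z_{j-1})+\frac{d_j}N-(1+P_eL).
\]
Iterate this for $j=1,\dots,J$. The lemma follows because $d_J\ge0$, $\sum_jN^{1-j}\le2$, and the layers are independent and identically distributed.
\end{IEEEproof}

\subsection{Converse proof of Theorems~\ref{thm:main} and~\ref{thm:side}}

We partition $\X$ into $S$ subcubes, each obtained by fixing an initial segment of the coordinates. To do so, start with $\X$ itself. As long as there are fewer than $S$ parts, take a part that is not a single point and split it along its first free coordinate. Let $g(x)\in[S]$ be the label of the part containing $x$. If part $z$ has its last $k_z$ coordinates free, then it has probability $2^{k_z-K}$.

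Apply Lemma~\ref{lem:converse} with $N=2$, $J=K$ and $f_j(x)=x_{K+1-j}$. Given $g(X)=z$, the bits $f_1(X),\dots,f_{k_z}(X)$ are independent and uniform, and the remaining ones are constant. The sum in the lemma is therefore
\[
\sum_{z=1}^S2^{k_z-K}\sum_{j=1}^{k_z}2^{1-j}
=2\sum_{z=1}^S\big(2^{k_z-K}-2^{-K}\big)
=2\left(1-\frac S{2^K}\right).
\]
Dividing by $L$ and letting $L\to\infty$ and $P_e\to0$ shows that no rate above~\eqref{eq:side} is achievable. The case $S=1$ gives the converse for~\eqref{eq:capacity}. This completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:side}.

\subsection{Proof of Theorem~\ref{thm:linear}}

Put $J=2^K-1$.

For achievability, draw $h$ uniformly from the $2^J$ functions with $h(\mathbf0)=0$. Send $h$ to server~1 and $h\oplus f\oplus f(\mathbf0)$ to server~2. Each query is uniform on these $2^J$ functions, so the scheme is private. A server returns the values of its function on all layers, unless the function is zero, in which case it returns nothing. The user adds the two vectors, reading an empty answer as zero, and then adds $f(\mathbf0)$ to every entry. This scheme is linear, makes no errors, and has $D=2(1-2^{-J})L$. It is a variable-length form of the scheme of~\cite{MM} for $J$ virtual files.

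For the converse, we turn a linear scheme into a PIR scheme for $J$ independent uniform files. Index these files by the nonzero $x\in\X$, and denote their layers by $\mathbf V[t]\in\{0,1\}^J$. To each $\phi\in\B_K$ assign the affine function
\[
\bar\phi(v)=\phi(\mathbf0)\oplus\bigoplus_{x\ne\mathbf0}\big(\phi(x)\oplus\phi(\mathbf0)\big)v_x,
\qquad v\in\{0,1\}^J .
\]
The map $\phi\mapsto\bar\phi$ preserves sums and constants. For $x\ne\mathbf0$, it sends the indicator function $\mathbf1_x$ of the point $x$ to the coordinate function $v\mapsto v_x$.

To retrieve file $x$, the user runs the given scheme with $f=\mathbf1_x$, keeping its queries and its decoder. The servers replace each answer bit $\bigoplus_t\phi_t(\W[t])$ by $\bigoplus_t\bar\phi_t(\mathbf V[t])$. The new scheme is private and has the same download.

Fix $x$ and a value of $U$. The decoder is affine, so the error in each output bit of the original scheme has the form $\bigoplus_t\psi_t(\W[t])$ with $\psi_t\in\B_K$. The error in the same bit of the new scheme is $\bigoplus_t\bar\psi_t(\mathbf V[t])$. Call the value of $U$ \emph{exact} if, for every output bit, all the $\psi_t$ are constant and their sum is zero. For an exact value, the new scheme makes no error.

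If the value is not exact, there are two possibilities for some output bit. Either its error is identically $1$, or one of its functions $\psi_t$ is nonconstant. In the second case, conditioning on all layers other than $t$ shows that the original scheme errs with probability at least $2^{-K}$. So in both cases its conditional error probability is at least $2^{-K}$, and hence
\[
\Pr(U\text{ is not exact})\le2^KP_e .
\]

The new scheme thus has error probability at most $2^KP_e$, which tends to $0$. Lemma~\ref{lem:converse}, applied to its $J$ files with $S=1$, gives $D\ge2(1-2^{-J})L-o(L)$. This proves~\eqref{eq:linear}. The last claim of the theorem holds because $2^K-1>K$ for $K\ge2$.

\end{document}
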